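\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\CT}{\mathcal{CT}}
\newcommand{\simp}{\;\Leftrightarrow\;}
\newcommand{\com}{\;|\;}
\newcommand{\bx}{\bar x}
\newcommand{\bz}{\bar z}
\newcommand{\even}{\mathit{even}}
\newcommand{\double}{\mathit{double}}

\begin{document}

\title{When Must You Misbehave? A Short Proof of the Corrected
Misbehavior Theorem for Linear Direct Recursion in CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fr\"uhwirth's main misbehavior theorem concerns a linear direct recursive
simplification rule of Constraint Handling Rules (CHR) and a built-in
constraint $Q$. It says that a certain implication forces the goal made of
head, guard and $Q$ to diverge or to fail.

We prove the theorem with a single invariant and no lemmata. The containment
theorem of the same paper comes with it. One hypothesis has to be added,
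because the printed statement is false for some $Q$ that mention local
variables of the rule. We give a counterexample. The added scope condition is
exactly what the original proof asserts without justification. It holds
whenever the variables that $Q$ shares with the rule are fixed by head and
guard, and so in all examples of that paper.

For a complete constraint theory, the corrected theorem covers every
misbehaving goal of the above form, provided one new built-in predicate may be
added.
\end{abstract}

\section{Introduction}

No algorithm decides whether a recursive program stops, so static analysis
relies on sufficient conditions. For the language Constraint Handling Rules
(CHR)~\cite{book}, Fr\"uhwirth~\cite{behave} gave a sufficient condition for
\emph{misbehavior}: a computation runs forever or reaches contradictory
constraints. His main result, Theorem~2 of~\cite{behave}, treats simplification
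rules with one head constraint and one recursive call. This paper gives a short
proof of it, after a necessary correction. An example from~\cite{behave} shows
the idea.

\begin{example}\label{ex:double}
{\rm Over the natural numbers in successor notation, take the rule
\[\double(X,Y) \simp X{=}s(X_1) \com Y{=}s(s(Y_1)) \land \double(X_1,Y_1)\]
and let $Q$ be $X{\geq}Y$. Consider this property of a call $\double(U,V)$: the
number $U$ is a successor and $U{\geq}V$. A call with the property passes the
guard. The recursive call inherits the property, since
$s(X_1){\geq}s(s(Y_1))$ gives $X_1{\geq}s(Y_1)$. So only a contradiction can
stop the recursion.}
\end{example}

The general proof is no more than this. The original induction describes the
syntactic form of each state and has to restore that form after each step. We
record only one formula about the current call that the state entails. The
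original proof rests on three lemmata, one of them proved in another paper. It
also needs state equivalence and a separate computation for the first step. All
of these disappear, as does the second induction for the containment theorem
(Theorem~3 of~\cite{behave}).

We do not prove the printed statement word for word, because it is false for
unrestricted $Q$ (Example~\ref{ex:counter}). We prove it under the \emph{scope
condition}, which the original proof uses tacitly. This condition holds in
particular if $Q$ shares only head variables with the rule.

\medskip
\noindent{\bf Related Work.}
The misbehavior condition is due to~\cite{behave}, which builds
on~\cite{devil}. We know of no other proof of its theorem and of no earlier
correction.

Our proof pattern is standard. Gupta et al.~\cite{gupta} characterize
non-termination by recurrent sets. Chen et al.~\cite{chen} introduce closed
recurrence sets, in which each state has a successor and no successor leaves
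the set. Apart from its failed states, our invariant describes such a set. The
same two obligations are familiar from syntactic proofs of type
soundness~\cite{wright}. For binary constraint logic programs, Payet, Mesnard
and Spoto~\cite{pms} state non-termination criteria in terms of the projection
of a constraint onto the head arguments. Our invariant is a projection of this
kind. What we contribute is the resulting proof for CHR, the counterexample and
the missing hypothesis. None of the cited results is used in our proofs.

\medskip
\noindent{\bf Overview of the paper.}
Section~2 fixes the notation. Section~3 recalls the printed theorem, refutes it
and identifies the missing hypothesis. Section~4 proves the corrected theorem
and then examines how much it covers. Section~5 concludes.

\section{Preliminaries}

Syntax and semantics are those of~\cite{behave}.

\subsection{Abstract Syntax of CHR}

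A \emph{goal} or \emph{state} $G$ is a conjunction of built-in constraints and
user-defined atoms. Its built-in part is $G_{bi}$. Throughout, we fix a linear
direct recursive rule
\[r:\ H \simp C \com B_{bi} \land B_{ud}.\]
The head $H$ and the call $B_{ud}$ are user-defined atoms with the same
predicate symbol $p$. The guard $C$ and $B_{bi}$ are conjunctions of built-in
constraints. A variable of $r$ is \emph{local} if it does not occur in $H$. A
\emph{fresh variant} renames all variables to new ones. We mark variants by
primes or by an index.

\subsection{Abstract Operational Semantics of CHR}

Built-in constraints are interpreted by a first-order theory $\CT$ in which $=$
is syntactic equality. An equation between two $p$-atoms abbreviates the
equations between their arguments. We write $F \models F'$ for
$\CT \models \forall(F \to F')$ and say that $F$ \emph{entails} $F'$. A state
$G$ is \emph{satisfiable} if $\CT \models \exists\, G_{bi}$, and \emph{failed}
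otherwise.

Let $A$ be a $p$-atom, and take a fresh variant of $r$ with variables $\bx_1$.
If $A \land G$ is not failed and
$G_{bi} \models \exists \bx_1 (A{=}H_1 \land C_1)$, then there is a step
\[A \land G \ \mapsto_r\ B_{ud,1} \land G \land A{=}H_1 \land C_1 \land B_{bi,1}.\]
A \emph{computation through $r$} is a maximal sequence of such steps. A goal
\emph{misbehaves} if each of its computations through $r$ is infinite or ends
in a failed state.

\section{The Misbehavior Condition and Local Variables}

Let $Q$ be a conjunction of built-in constraints. Take a fresh variant of $Q$
and $r$ together, with variables $\bx$. For a $p$-atom $A$ define
\[I(A) \ :=\ \exists \bx\, (A{=}H' \land Q' \land C').\]
This is one fixed formula applied to the arguments of $A$, and it has no other
free variables. In Example~\ref{ex:double} it expresses the property considered
there.

In this notation, Theorem~2 of~\cite{behave} claims that the goal
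$H \land C \land Q$ misbehaves if $Q \land C \land B_{bi}$ is satisfiable and
the \emph{misbehavior implication} holds:
\begin{equation}\tag{M}
Q \land C \land B_{bi} \ \models\ I(B_{ud}).
\end{equation}
Without a restriction on $Q$, the claim is false.

\begin{example}\label{ex:counter}
{\rm Over the finite terms built from $0$ and $s$, take the running example
of~\cite{devil},
\[\even(X) \simp X{=}s(Y) \com Y{=}s(Z) \land \even(Z),\]
and let $Q$ be $Z{=}s(W)$. Clearly $Q \land C \land B_{bi}$ is satisfiable. The
formula $I(\even(Z))$ is
\[\exists X'Y'Z'W'\,(Z{=}X' \land Z'{=}s(W') \land X'{=}s(Y')).\]
It says just that $Z$ is a successor, so (M) holds. Up to renaming, the only
step from the goal $\even(X) \land X{=}s(Y) \land Z{=}s(W)$ leads to
\[\even(Z_1) \land X{=}s(Y) \land Z{=}s(W) \land
  X{=}X_1 \land X_1{=}s(Y_1) \land Y_1{=}s(Z_1).\]
The built-in constraints of this state have a solution with $Z_1{=}0$. Hence
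the state is not failed, and it does not entail the guard for $\even(Z_1)$. The
computation terminates without failure.}
\end{example}

The goal constrains $Z$, but the step introduces a new variable $Z_1$ that is
not tied to $Z$. To see where this affects the proof in~\cite{behave}, consider
the state after the first step,
\[T \ =\ B'_{ud} \land C \land Q \land H{=}H' \land C' \land B'_{bi}.\]
That proof starts its induction by asserting that $T$ has a form in which $Q'$
is a conjunct. Let $\bz$ be the variables of $Q$ that do not occur in $r$. The
state equivalence of~\cite{behave} quantifies existentially over the variables
that occur in only one of the two states. The assertion therefore means
$T_{bi} \models \exists \bz'\, Q'$. Here the unprimed variables occur only in
the premise, and quantifying them turns $C \land Q \land H{=}H'$ into $I(H')$.
After dropping the primes, the assertion becomes the \emph{scope condition}
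\begin{equation}\tag{S}
I(H) \land C \land B_{bi} \ \models\ \exists \bz\, Q.
\end{equation}
So (S) is exactly the assertion from which the original induction starts. It
fails in Example~\ref{ex:counter}.

\section{The Main Misbehavior Condition}

\subsection{Main Misbehavior Theorem}

The case $G=\mathit{true}$ of the next theorem is the corrected main theorem
of~\cite{behave}. The general case is the corrected containment theorem.
Satisfiability of $Q \land C \land B_{bi}$ is not needed.

\begin{theorem}\label{thm:main}
{\rm If $r$ and $Q$ satisfy (M) and (S), then $H \land C \land Q \land G$
misbehaves for every goal $G$.}
\end{theorem}

\noindent{\bf Proof.}
The variables $\bz$ do not occur in $r$, so (S) and (M) combine to
\begin{equation}\tag{$*$}
I(H) \land C \land B_{bi} \ \models\ I(B_{ud}).
\end{equation}
Call a state \emph{ready} if it contains a $p$-atom $A$ such that its built-in
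part entails $I(A)$.

{\bf The initial goal is ready.} We have $C \land Q \models I(H)$: give each
primed variable the value of its original.

{\bf A step keeps a state ready.} Built-in constraints are never removed, so
the new state still entails $I(A)$. If the step leaves $A$ in place, we are
done. Otherwise it replaces $A$ by $B_{ud,1}$ and adds
$A{=}H_1 \land C_1 \land B_{bi,1}$. The new state then entails $I(H_1)$, and
hence $I(B_{ud,1})$ by ($*$) with its variables renamed.

{\bf A ready state is failed or has a step.} Deleting $Q'$ from $I(A)$ leaves
$\exists \bx\,(A{=}H' \land C')$, which is what a step requires.

So all states of a computation are ready, and a last state must be failed.
\qed

\subsection{Constraints Covered by the Theorem}

In the usual cases (S) can be checked by inspection. Say that a variable $X$ of
$r$ is \emph{fixed by head and guard} if
$H{=}H' \land C \land C' \models X{=}X'$. Every variable of $H$ is fixed,
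because equality is syntactic.

\begin{corollary}\label{cor:fixed}
{\rm If all variables shared by $Q$ and $r$ are fixed by head and guard, then
(S) holds. In this case (M) alone implies that every goal
$H \land C \land Q \land G$ misbehaves.}
\end{corollary}

\noindent{\bf Proof.}
Assume $I(H) \land C$, and choose values for $\bx$ with
$H{=}H' \land Q' \land C'$. Each shared variable equals its primed copy. So $Q$
holds when $\bz$ is given the values of $\bz'$. This proves (S), and
Theorem~\ref{thm:main} applies.
\qed

\begin{example}
{\rm The corollary covers every $Q$ in the examples of~\cite{behave}. With one
exception, these share only head variables with their rule. The exception is
$L_1'{=}L_3$ for the rule with head $\mathit{append}(L_1,L_2,L_3)$, where
$L_1'$ is the name of a local variable. That variable is fixed by the guard
$L_1{=}\mathit{cons}(X,L_1')$. The choice $Q=\mathit{true}$ gives the
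misbehavior half of the basic theorem (Theorem~1) of~\cite{behave}.}
\end{example}

For a completely unrestricted $Q$, the printed theorem can be repaired either
in its hypothesis or in its rule.

\begin{corollary}
{\rm Let $Q$ be any conjunction of built-in constraints and $G$ any goal.
\begin{enumerate}
\item If ($*$) holds, then $H \land C \land Q \land G$ misbehaves through $r$.
\item If (M) holds, then $H \land C \land Q \land G$ misbehaves through the
rule $H \simp C \com Q \land B_{bi} \land B_{ud}$, which asserts $Q$ anew in
each step.
\end{enumerate}}
\end{corollary}

\noindent{\bf Proof.}
The proof of Theorem~\ref{thm:main} uses (M) and (S) only to obtain ($*$). This
gives the first claim. For the modified rule, (M) is unchanged, and (S) holds
because $Q$ is among its premises. This gives the second.
\qed

\subsection{Converse Theorem}

The next result plays no part in the proof of the main theorem. It shows that,
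for complete theories, (S) excludes no misbehaving goal $H \land C \land Q$ if
we may add one built-in predicate. The construction adapts the usual
completeness argument for recurrent sets~\cite{gupta}.

\begin{theorem}
{\rm Let $\CT$ be complete, let $\mathcal D$ be a model of $\CT$, and write
$H=p(\bar t)$. There is a relation $q$ on $\mathcal D$ such that, in the theory
of $(\mathcal D,q)$, the constraint $Q^* = q(\bar t)$ has two properties.
\begin{enumerate}
\item It satisfies (M) and (S).
\item For every conjunction $Q$ of built-in constraints of $\CT$, the goal
$H \land C \land Q$ misbehaves if and only if $C \land Q \models Q^*$.
\end{enumerate}}
\end{theorem}

\noindent{\bf Proof.}
Since $\CT$ is complete, passing to the theory of $(\mathcal D,q)$ does not
change the computations of goals in the original language. Consider all
misbehaving states $A \land D$ in that language, where $A$ is a $p$-atom and
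$D$ is built-in. Let $q$ consist of the values that the argument tuple of such
an $A$ takes under solutions of $D$ in $\mathcal D$.

{\bf First claim.} Condition (S) holds by Corollary~\ref{cor:fixed}. For (M),
let a valuation $v$ satisfy $Q^* \land C \land B_{bi}$. Then there are a
misbehaving state $A \land D$ and a solution $w$ of $D$ with $w(A)=v(H)$. This
state is not failed, so it has a step to a state
\[B_{ud,1} \land D \land A{=}H_1 \land C_1 \land B_{bi,1},\]
which misbehaves as well. Redefine $w$ on the fresh variables by giving them
the values that $v$ gives to their originals. The result solves the new state
and sends $B_{ud,1}$ to $v(B_{ud})$. So the arguments of $v(B_{ud})$ are in
$q$. The new state is not failed either, so it too has a step. Hence $v$
satisfies $\exists \bx\,(B_{ud}{=}H' \land C')$. Any witnesses also satisfy
$q(\bar t')$, since they give $H'$ the value $v(B_{ud})$. This is (M) for
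$Q^*$.

{\bf Second claim.} If $H \land C \land Q$ misbehaves, then
$C \land Q \models Q^*$ by the definition of $q$. Conversely, let
$C \land Q \models Q^*$. By the first claim and Theorem~\ref{thm:main}, the
goal $H \land C \land Q^* \land Q$ misbehaves. The conjunct $Q^*$ is redundant
in all of its states, so $H \land C \land Q$ misbehaves too.
\qed

\medskip
We do not claim that $q$ is decidable, or that it is definable in the original
language.

\section{Conclusions}

For linear direct recursive simplification rules, the main theorem and the
containment theorem of~\cite{behave} follow from one invariant: the state
entails $I(A)$ for some call $A$. Both theorems need a restriction on the way
$Q$ uses local variables. The scope condition supplies it and is already
implicit in the original proof. For complete theories extended by one
predicate, we also obtained a converse and a most general constraint, two
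things that~\cite{behave} asks about.

\medskip
\noindent{\bf Future Work.}
It remains to determine for which rules and theories $Q^*$ can be expressed by
existing built-in constraints. Rules with several head constraints are a second
direction. There the invariant would have to relate several atoms at once.

\begin{thebibliography}{9}

\bibitem{chen}
H.-Y. Chen, B.~Cook, C.~Fuhs, K.~Nimkar, and P.~O'Hearn.
Proving nontermination via safety.
In {\em TACAS 2014}. Springer, 2014.

\bibitem{book}
T.~Fr\"uhwirth.
{\em Constraint Handling Rules}.
Cambridge University Press, 2009.

\bibitem{devil}
T.~Fr\"uhwirth.
A devil's advocate against termination of direct recursion.
In {\em PPDP 2015}, pages 103--113. ACM, 2015. arXiv:1701.02682.

\bibitem{behave}
T.~Fr\"uhwirth.
Why can't you behave? Non-termination analysis of direct recursive rules with
constraints.
In {\em RuleML 2016}, pages 208--222. Springer, 2016.
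Full version: arXiv:1701.02648.

\bibitem{gupta}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G. Xu.
Proving non-termination.
In {\em POPL 2008}, pages 147--158. ACM, 2008.

\bibitem{pms}
\'E.~Payet, F.~Mesnard, and F.~Spoto.
Non-termination analysis of Java bytecode.
arXiv:1401.5292, 2014.

\bibitem{wright}
A.~K. Wright and M.~Felleisen.
A syntactic approach to type soundness.
{\em Information and Computation}, 115(1):38--94, 1994.

\end{thebibliography}

\end{document}
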